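# Mask-Conditional Conformal Prediction without Compatible Calibration Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates may be missing, a prediction set should be valid for each pattern of missing values, or mask. Zaffran et al. (2023) obtain this guarantee from the calibration points that observe every feature of the test point. Such compatible points can be exponentially rare in the dimension $d$. Their nested procedure keeps all points and was conjectured to be valid at the nominal level. We first disprove this conjecture. We then introduce signed missing data augmentation, which is mask-conditionally valid at the nominal level in finite samples. It needs no stochastic domination assumption and hides no feature of the test point. For scores built on a fixed number of additive indices, it reproduces complete-data calibration from a number $n$ of points almost linear in $d$, even if none is compatible and the law of the masks is unknown. In additive regression with bounded components and missing rate $p\le 1/2$, its expected length exceeds the oracle length by $O(p/\log n)$. We prove that no valid method has a better rate in high dimension.

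## 1 Introduction

Conformal prediction (CP; Vovk et al., 2005) turns any fitted model into prediction sets with finite-sample coverage. With missing covariates, the difficulty of predicting $Y$ depends on the mask $M$, and average coverage can hide failures on particular masks. Zaffran et al. (2023) therefore ask for *mask-conditional validity* (MCV):
$$
\mathbb P\big(Y\in\widehat C_\alpha(X,m)\mid M=m\big)\ge 1-\alpha\quad\text{for every mask } m. \tag{1}
$$

Their main result, Theorem 5.3, concerns two forms of missing data augmentation (MDA) when the mask is independent of the data. *CP-MDA-Exact* satisfies (1), but keeps only the calibration points that observe all the features of the test point. If 100 features are each missing independently with probability $0.2$, a complete test point has about two such points per ten billion. *CP-MDA-Nested* keeps every point, and in exchange hides features of the test point. They prove (1) for a modified version under a stochastic domination assumption, and conjecture it for the algorithm itself.

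Later work leaves this trade-off in place. Zaffran et al. (2024) remove the domination assumption for a family of nested procedures, at level $1-2\alpha$. Kong et al. (2025) reweight the compatible points. Fan et al. (2025) impute the calibration set and obtain (1) when a likelihood ratio is known, with a total variation loss otherwise. Fan et al. (2026) obtain (1) for masks seen in the calibration set, and an approximation for the others. Moayedikia (2026) pools masks under a dominance condition on the scores. The last three works also treat informative masks, which we do not. To our knowledge, no method satisfying (1) under independent masks alone was known to approach the oracle length without compatible points.

### Contributions.

Our first contribution settles the conjecture. The coverage of CP-MDA-Nested can be arbitrarily close to $1-2\alpha$, even under stochastic domination (Section 3). We also show that both CP-MDA algorithms stay away from the oracle length in high dimension (Section 4).

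Our second and main contribution is *CP-MDA-Signed* (Section 5). It satisfies (1) for every score, under the distributional assumptions used for CP-MDA-Exact. Its accuracy is governed by a quantity $\rho_*$ that replaces the count of compatible points. For index scores and any fixed $\gamma>0$, we prove that $\mathbb E\rho_*^2$ is at most of order $d/n^{1-\gamma}$, up to logarithms.

Our third contribution is the optimal price of (1) in terms of length (Section 6). The table gives the results in the linear model of Section 4, when $n$ grows like a power of $d$ larger than one.

| Method | Guaranteed level given the mask | Excess over the oracle length |
|---|---|---|
| CP-MDA-Exact | $1-\alpha$ | infinite |
| CP-MDA-Nested | $1-2\alpha$, sharp in general | bounded away from $0$ |
| **CP-MDA-Signed** | $1-\alpha$ | $O(p/\log n)$ |
| Any MCV method | $1-\alpha$ | $\Omega(p/\log n)$ |

## 2 Background

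**Background on missing values.** We have calibration points $(X^{(k)},M^{(k)},Y^{(k)})$ for $k\le n$, and a test point with index $n+1$. Here $X\in\mathbb R^d$ and $M\in\{0,1\}^d$, with $M_j=1$ when $X_j$ is missing. We write $\mathrm{obs}(m)=\{j:m_j=0\}$. Calibration responses are always observed.

The imputation and the model are fitted on a separate training set, on which every statement is conditional. Throughout, $\alpha\in(0,1/2)$ and $n+1\ge 2/\alpha$.

**Assumption A1** (Exchangeability). The sequence $(X^{(k)},Y^{(k)})_{k\le n+1}$ is exchangeable.

**Assumption A2** (Uninformative masks). The sequence $(M^{(k)})_{k\le n+1}$ is independent of $(X^{(k)},Y^{(k)})_{k\le n+1}$.

For i.i.d. data, A2 says that values are missing completely at random and that $Y\perp M\mid X$. For exchangeable data, it is the form of independence used in the proof of Zaffran et al. (2023).

**Background on CP-MDA.** Let $m$ be the test mask. The *compatible* points are
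$$
\mathrm{Cal}^m=\{k\le n:\mathrm{obs}(m)\subset\mathrm{obs}(M^{(k)})\}.
$$
CP-MDA-Exact gives these points the mask $m$ and runs split CP on them. Its coverage is at least $1-\alpha$. Without ties, it is at most $1-\alpha+1/(\#\mathrm{Cal}^m+1)$.

For CP-MDA-Nested, let $\hat q_{\rm low}(x,m')$ and $\hat q_{\rm upp}(x,m')$ be quantile regressors evaluated after masking $x$ by $m'$ and imputing. Put $\widetilde M^{(k)}=\max(m,M^{(k)})$, and compute the scores of Romano et al. (2019):
$$
s^{(k)}=\max\big\{\hat q_{\rm low}(X^{(k)},\widetilde M^{(k)})-Y^{(k)},\;Y^{(k)}-\hat q_{\rm upp}(X^{(k)},\widetilde M^{(k)})\big\}.
$$
The upper endpoint is the empirical quantile of order $(1-\alpha)(1+1/n)$ of the numbers
$$
\hat q_{\rm upp}(X^{(n+1)},\widetilde M^{(k)})+s^{(k)},\qquad k\le n. \tag{2}
$$
The lower endpoint is defined symmetrically.

## 3 Warm-up: nested masking loses a factor of two

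The domination assumption of Zaffran et al. (2023) asks that the conditional quantiles of $Y$ spread out, in the weak sense, when more features are hidden. It holds in particular when $Y$ is independent of $(X,M)$.

**Proposition 3.1** (CP-MDA-Nested is not MCV). *Let $0<a<\alpha$. There is an i.i.d. model with $d=2$, in which $X$, $M$ and $Y$ are mutually independent, and there are fixed affine quantile regressors, such that CP-MDA-Nested with zero imputation satisfies*
$$
\limsup_{n\to\infty}\ \mathbb P\big(Y^{(n+1)}\in\widehat C_\alpha\mid M^{(n+1)}=(0,0)\big)\le 1-2a.
$$

The conjecture is therefore false, and the level $1-2\alpha$ of Zaffran et al. (2024) is sharp. The proof (Appendix A) uses the classical coupling that makes an average of p-values lose a factor of two (Rüschendorf, 1982; Vovk and Wang, 2020).

## 4 Challenge: compatible points vanish with the dimension

Let $\zeta$ be the standard Gaussian quantile of order $1-\alpha/2$.

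**Model 4.1** (Dense linear model). The data are i.i.d., with $X$ uniform on $\{-1,1\}^d$ and
$$
Y=\mu^*(X)+N,\qquad \mu^*(x)=d^{-1/2}\sum_{j=1}^d x_j,\qquad N\sim\mathcal N(0,1).
$$
The $M_j$ are independent Bernoulli variables with parameter $p\in(0,1)$. The variables $X$, $N$ and $M$ are independent.

For a complete test point, the oracle interval has length $2\zeta$. Given a mask $m'$, the true conditional quantiles have the form
$$
d^{-1/2}\sum_{j\in\mathrm{obs}(m')}x_j\ \pm\ c(m'). \tag{3}
$$

**Proposition 4.2** (Lengths of CP-MDA). *In Model 4.1, take a complete test point and regressors of the form (3). Let $n,d\to\infty$ with $n(1-p)^d\to0$. Then CP-MDA-Exact outputs $\mathbb R$ with probability tending to one. The length of CP-MDA-Nested converges in probability to a limit of at least $2\zeta\sqrt{1+p}$.*

Even with perfect regressors, nested masking thus gives a complete test point an interval suited to an incomplete one. To avoid this loss, we must learn the law of a score that cannot be computed on any calibration point.

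## 5 Achieving MCV without compatible points

### 5.1 Signed missing data augmentation

Fix the test mask $m$. Write $z=(x_{\mathrm{obs}(m)},y)$ and $Z^{(k)}=(X^{(k)}_{\mathrm{obs}(m)},Y^{(k)})$. A *score* is a measurable real function $s(z,\xi)$, where $\xi$ is an independent random seed with known law. The score may depend on $m$ and may ignore $\xi$. Set
$$
\psi(z,t)=\mathbb P_\xi\big(s(z,\xi)\ge t\big),\qquad G_n(t)=\frac1n\sum_{k=1}^n\psi(Z^{(k)},t).
$$
With complete calibration data, one would compute the p-value of a candidate response by evaluating $G_n$ at its score. We approximate $G_n$ by a sum of observable terms, which may be negative.

**Definition 5.1** (Scheme and calibration error). Given the masks, a *scheme* is a family of measurable functions $f_0(t),f_1(z,t),\dots,f_n(z,t)$. For $k\ge1$, the function $f_k$ may depend on $z$ only through $y$ and the features in $\mathrm{obs}(m)\cap\mathrm{obs}(M^{(k)})$. Its *calibration error* $\rho(f)$ is defined by
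$$
\rho(f)^2=\sup_{z,t}\Big\{\Big(\psi(z,t)-f_0(t)-\sum_{k=1}^nf_k(z,t)\Big)^2+\sum_{k=1}^nf_k(z,t)^2\Big\}. \tag{4}
$$
We write $\rho_*=\inf_f\rho(f)$.

The error depends on the score and on the observed masks. It involves neither the law of the data nor the law of the masks.

**Algorithm 1: CP-MDA-Signed.**

1. From the masks, choose a scheme with $\rho:=\rho(f)\le\rho_*+1/n$.
2. Set $\varepsilon=3\rho+3/(n+1)$ and $\widehat G(t)=f_0(t)+\sum_{k\le n}f_k(Z^{(k)},t)$.
3. In regression, let $\mathcal R=[\min_{k\le n}Y^{(k)},\max_{k\le n}Y^{(k)}]$. In classification, let $\mathcal R$ be the set of all labels.
4. If $\varepsilon\ge\alpha$, output $\mathcal R$. Otherwise, draw $\xi$ and output
$$
\widehat C_\alpha=\Big\{y\in\mathcal R:\ \widehat G\Big(s\big((X^{(n+1)}_{\mathrm{obs}(m)},y),\xi\big)\Big)>\alpha-\varepsilon\Big\}.
$$

Minimizing a worst-case sum of bias and variance follows the theory of linear functionals (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Sums of pattern-specific terms also underlie efficient estimation when complete cases are available (Berrett, 2024).

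### 5.2 Finite-sample guarantees

**Theorem 5.2** (MCV of CP-MDA-Signed). *Assume A1 and A2. For any score, the following hold conditionally on all $n+1$ masks.*

1. *The coverage is at least $1-\alpha$. In particular, the method is MCV and marginally valid.*
2. *Suppose that the scores $s(Z^{(k)},\xi^{(k)})$, $k\le n+1$, with independent seeds, are almost surely distinct. Then the coverage is at most $1-\alpha+2\varepsilon$.*
3. *For every $t$, $\mathbb E\big(\widehat G(t)-G_n(t)\big)^2\le2\rho^2$.*

Item 3 shows that the coverage comes from imitating complete-data calibration of the score chosen by the user. One may also run CP-MDA-Exact whenever $1/(\#\mathrm{Cal}^m+1)\le2\varepsilon$. This choice depends on the masks only, so it preserves MCV and gives the smaller of the two upper bounds.

**Proposition 5.3** (Optimality of the calibration error). *Fix any score and any masks.*

1. *We have $\rho_*^2\le 1/\big(4(\#\mathrm{Cal}^m+1)\big)$.*
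2. *Suppose that $z$ ranges over a finite set. For i.i.d. data with law $P$, every estimator $\widetilde G$ based on the incomplete calibration set satisfies*
$$
\sup_{t,P}\ \mathbb E_P\big(\widetilde G(t)-\mathbb E_P\psi(Z,t)\big)^2\ge\rho_*^2/8.
$$

Both results are proved in Appendix B. It remains to show that $\rho_*$ can be small when $\mathrm{Cal}^m$ is empty.

### 5.3 From exponential to almost linear sample size

Some structure is necessary. With uniform signs as features, the models $Y=\prod_jX_j$ and $Y=-\prod_jX_j$ cannot be distinguished without a complete case. We consider scores that depend on the features through a few sums.

Let $\kappa(v)=\prod_{i=1}^r\kappa_0(v_i)$ on $\mathbb R^r$, where
$$
\kappa_0(v)=\frac3{8\pi}\Big(\frac{\sin(v/4)}{v/4}\Big)^4.
$$
The density $\kappa_0$ has mean $0$ and variance $12$.

**Definition 5.4** (Index score). An *index score* with parameters $(r,V,h)$ has the form
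$$
s(z,\xi)=H\Big(y,\sum_{j\in\mathrm{obs}(m)}g_j(x_j)+h\xi\Big),\qquad \xi\sim\kappa.
$$
Here $H$ is any measurable function, and the measurable maps $g_j:\mathbb R\to\mathbb R^r$ satisfy $\sum_j\sup_{x_j}|g_j(x_j)|_1^2\le V$.

With bounded or clipped features, this covers residuals of additive models ($r=1$) and additive quantile regression ($r=2$). It also covers affine imputation followed by any network whose first layer has width $r$. The perturbation $h\xi$ will vanish as $n$ grows.

**Assumption A3** (Each feature can be observed). The masks are i.i.d. For some $p\in(0,1)$ and every $j$, almost surely,
$$
\mathbb P(M_j=1\mid M_1,\dots,M_{j-1})\le p.
$$

The entries of a mask may be dependent. For $\gamma\in(0,1/2)$, we set
$$
\lambda=\frac p{1-p},\qquad h^2=\frac{2\lambda V}{\gamma\log n}. \tag{5}
$$

**Theorem 5.5** (Calibration from almost linearly many points). *Assume A1 to A3, and take an index score with $h$ as in (5). There is a constant $C$, depending only on $(r,p,\gamma)$, such that for every mask $m$,*
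$$
\mathbb E\rho_*^2\le C\,\frac{d\,(\log n)^{2r+1}}{n^{1-\gamma}}.
$$
*If the scores are almost surely distinct, then for every mask of positive probability,*
$$
1-\alpha\le\mathbb P\big(Y^{(n+1)}\in\widehat C_\alpha\mid M^{(n+1)}=m\big)\le1-\alpha+C\sqrt{\frac{d\,(\log n)^{2r+1}}{n^{1-\gamma}}}.
$$

Algorithm 1 does not know the law of the masks. The bound $p$ only sets $h$, and a wrong value cannot break validity.

The proof (Appendix C) builds a good scheme from artificially masked copies of each point. Let $J=\mathrm{obs}(m)$, and let $\tau_a$ be translation by $a$, so that $\tau_a\kappa=\kappa(\cdot-a)$. For $j\in J$, put
$$
w_j=\frac{1-M_j}{\mathbb P(M_j=0\mid M_i,\ i\in J,\ i<j)}.
$$
For $a=(a_j)_{j\in J}$, define
$$
u_{a,M}=\prod_{j\in J}\big((1-w_j)\,\mathrm{Id}+w_j\tau_{a_j}\big)\,\kappa. \tag{6}
$$
A missing feature contributes the identity, so (6) involves observed features only. Expanding the product gives one copy of $\kappa$ for each way of hiding further features, with a signed weight. We apply (6) to $a_j(x)=g_j(x_j)/h$.

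Signed inversion of erasures appears in population recovery (Dvir et al., 2012). It is also related to extrapolation from added noise or added missingness (Cook and Stefanski, 1994; Genans and Scornet, 2026). Band-limited kernels are standard in deconvolution (Carroll and Hall, 1988; Fan, 1991). Here their combination has a second moment that does not grow with $d$.

When the law of the masks is known, no optimization is needed and the dimension disappears from the bound.

**Proposition 5.6** (Explicit version). *In the setting of Theorem 5.5, replace step 1 of Algorithm 1 by*
$$
f_0=0,\qquad f_k(z,t)=\frac1n\int\mathbf 1\{H(y,hv)\ge t\}\,u_{a(x),M^{(k)}}(v)\,dv,\qquad\rho^2=n^{\gamma/2-1}.
$$
*Then, for every $d$, the three conclusions of Theorem 5.2 hold conditionally on the test mask.*

The Fourier transform of (6) is a product, which takes $O(rd)$ operations per frequency.

## 6 Towards oracle length

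We now account for the perturbation $h\xi$. We write $|\widehat C_\alpha|$ for Lebesgue measure. Proofs are in Appendix D.

**Theorem 6.1** (Length of CP-MDA-Signed). *Assume that the data are i.i.d., that A2 and A3 hold, and that $d\le n^{1-2\gamma}$. Suppose that $Y=\mu^*(X_{\mathrm{obs}(m)})+N$ for some function $\mu^*$, with $N\sim\mathcal N(0,1)$ independent of $X_{\mathrm{obs}(m)}$. Suppose also that $\mathbb Ee^{|Y|}\le K$.*

*Use the index score $|y-\mu(x)-h\xi|$, where $\mu(x)=\mu_0+\sum_jg_j(x_j)$ and $h$ is given by (5). Let $\mathcal E=\mathbb E\big[(\mu-\mu^*)^2(X_{\mathrm{obs}(m)})\big]$. If $\mathcal E+12h^2\le\alpha$, then*
$$
\mathbb E\big[|\widehat C_\alpha|\bigm| M^{(n+1)}=m\big]\le2\zeta+C_\alpha\Big(\mathcal E+\frac{\lambda V}{\gamma\log n}\Big)+C\,\frac{(\log n)^{5/2}}{n^{\gamma/2}}.
$$
*Here $C_\alpha$ depends only on $\alpha$, and $C$ only on $(\alpha,p,\gamma,K)$.*

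The features may be arbitrarily dependent. The regression model is used only to bound the length, and coverage holds without it. The next result shows that the logarithmic term is unavoidable.

**Theorem 6.2** (The price of MCV). *Consider any method, possibly randomized, that uses $n$ incomplete observations and satisfies (1) for all i.i.d. laws obeying A2. In Model 4.1, if $n\ge n_0(\alpha,p)$ and $d\ge128\log n/p$, then*
$$
\mathbb E\big[|\widehat C_\alpha|\bigm| M^{(n+1)}=0\big]\ge2\zeta+\frac{\min(\zeta,1)}{1024}\cdot\frac p{\log n}.
$$
*The same bound holds if $X\sim\mathcal N(0,I_d)$ instead.*

The method in this theorem may be designed with full knowledge of $\mu^*$ and $p$. For a matching upper bound, apply Theorem 6.1 with $g_j(x_j)=x_j/\sqrt d$ after clipping $x_j$ to $[-1,1]$. Then $V=1$, $\mathcal E=0$ and $K=2e$.

**Corollary 6.3** (Optimal rate). *In Model 4.1, fix $p\le1/2$ and $\gamma\in(0,1/2)$. Let $n$ be large and $128\log n/p\le d\le n^{1-2\gamma}$. At the complete mask, the smallest excess expected length of an MCV method is of order $p/\log n$, with constants depending only on $(\alpha,\gamma)$. CP-MDA-Signed attains this rate.*

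For standard Gaussian features, clip at $\pm\sqrt{2\log\log n}$. This gives $V=2\log\log n$ and $\mathcal E\le1/\log n$. For fixed $p$, the two theorems then match up to a factor $\log\log n$.

## 7 Conclusion and perspectives

Nominal mask-conditional coverage and near-oracle length can be obtained together without any compatible calibration point. For index scores, the required sample size falls from exponential to almost linear in the dimension. The remaining excess length is optimal in the dense linear model.

Three questions remain open: (1) finding a polynomial-time algorithm when the law of the masks is unknown, since minimizing (4) is a convex but very large problem; (2) bounding $\rho_*$ for wide networks and tree ensembles; (3) assessing the method numerically, as our study is theoretical and its constants are not optimized.

# Appendices

Appendix A treats the two existing algorithms. Appendix B proves the guarantees that hold for every score. Appendix C constructs schemes for index scores. Appendix D proves the two bounds on length.

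## A Limits of exact and nested masking

### A.1 Proof of Proposition 3.1

Fix $0<\eta<(\alpha-a)/2$. Let $X_1$ be uniform on $[0,1]$. Set $X_2=2a-X_1$ if $X_1\le2a$, and $X_2=X_1$ otherwise. Then $X_2$ is also uniform.

Independently, let $Y$ be uniform on $[0,\eta]$. Let the mask be independent of $(X,Y)$, equal to $(0,1)$ or $(1,0)$ with probability $(1-\eta)/2$ each, and to each other mask with probability $\eta/2$.

On zero-imputed features, use $\hat q_{\rm upp}(x)=x_1+x_2$ and $\hat q_{\rm low}=\hat q_{\rm upp}-5$. We have $\hat q_{\rm low}-y\le-3$ and $y-\hat q_{\rm upp}\ge-2$. The score is therefore always $y-\hat q_{\rm upp}$.

Condition on a complete test point $(x,y)$ with $x_1\le2a$, so that $x_1+x_2=2a$. The numbers (2) are then i.i.d. If point $k$ observes only feature $j$, its number is $x_j+Y^{(k)}-X_j^{(k)}$. This can reach $y$ only if $X_j^{(k)}\le x_j+\eta$. Each number therefore reaches $y$ with probability at most
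$$
\eta+\frac{(x_1+\eta)+(x_2+\eta)}2=a+2\eta<\alpha.
$$
By the law of large numbers, the upper endpoint is below $y$ with probability tending to one. Since $\mathbb P(X_1\le2a)=2a$, dominated convergence gives the claim. ∎

### A.2 Proof of Proposition 4.2

The set $\mathrm{Cal}^0$ is empty with probability at least $1-n(1-p)^d$. This proves the first claim.

For the second, condition on the test features $x$, and put
$$
B_k=d^{-1/2}\sum_j(p-M_j^{(k)})x_j,\qquad R_k=Y^{(k)}-d^{-1/2}\sum_{j\in\mathrm{obs}(M^{(k)})}X_j^{(k)}.
$$
The term $c(m')$ of (3) cancels in (2). The two endpoints are thus empirical quantiles of $(1-p)\mu^*(x)+B_k\pm|R_k|$, and the pairs $(B_k,R_k)$ are i.i.d.

Along any sequence of sign vectors $x$, Lindeberg's theorem gives $B_k\Rightarrow B\sim\mathcal N(0,p(1-p))$. Given the mask, $R_k$ is a standard Gaussian plus $\ell$ independent signs divided by $\sqrt d$, where $\ell$ is the number of missing features. Since $\ell/d\to p$ in probability, $(B_k,R_k)\Rightarrow(B,R)$, with $R\sim\mathcal N(0,1+p)$ independent of $B$.

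The distribution function of $B+|R|$ is continuous and strictly increasing. By the Dvoretzky–Kiefer–Wolfowitz inequality and symmetry, the length converges in probability to $2t^*$, where $\mathbb P(B+|R|>t^*)=\alpha$.

Let $F(t)=\mathbb P(|R|>t)$ and $t_0=\zeta\sqrt{1+p}$, so that $F(t_0)=\alpha$. For every real $b$,
$$
\tfrac12\big(F(t_0-b)+F(t_0+b)\big)\ge\alpha.
$$
For $|b|\le t_0$, this follows from the convexity of $F$ on $[0,\infty)$. For $|b|>t_0$, one of the two terms equals $1$, and $\alpha<1/2$. Averaging over the symmetric variable $B$ gives $\mathbb P(B+|R|>t_0)\ge\alpha$. Hence $t^*\ge t_0$. ∎

## B Guarantees for every score

### B.1 Proof of Theorem 5.2

Condition on all the masks. The scheme is then fixed, and the $Z^{(k)}$ remain exchangeable by A2.

**Comparison with complete data.** Let $\mathcal F$ be generated by $Z^{(n+1)}$, the seed $\xi$, and the multiset $\{z_1,\dots,z_n\}$ of the calibration values $Z^{(k)}$. Given $\mathcal F$, these values are assigned to the indices by a uniform permutation $\pi$.

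For any array $(c_{kl})$, the variance of $\sum_kc_{k\pi(k)}$ is $(n-1)^{-1}$ times the sum of squares of the doubly centered array (Hoeffding, 1951). It is therefore at most $(n-1)^{-1}\sum_{k,l}c_{kl}^2$.

Write $b=\psi-f_0-\sum_{k\ge1}f_k$. The conditional mean of $G_n(t)-\widehat G(t)$ is $n^{-1}\sum_lb(z_l,t)$. Consequently,
$$
\mathbb E\big[(\widehat G(t)-G_n(t))^2\mid\mathcal F\big]\le\frac1n\sum_lb(z_l,t)^2+\frac1{n-1}\sum_{k,l}f_k(z_l,t)^2\le2\rho^2. \tag{7}
$$
This proves item 3. The bound also holds at the test score $S=s(Z^{(n+1)},\xi)$, which is $\mathcal F$-measurable.

Define the nonincreasing function $\theta$ by $\theta(v)=1$ for $v\le0$ and $\theta(v)=\min(1,2\rho^2/v^2)$ for $v>0$. Then
$$
\mathbb P\big(|\widehat G(S)-G_n(S)|\ge v\mid\mathcal F\big)\le\theta(v),\qquad\int_0^\infty\theta=2\sqrt2\,\rho\le3\rho. \tag{8}
$$

**The complete-data p-value.** Let $G_{n+1}(t)=(n+1)^{-1}\sum_{k\le n+1}\psi(Z^{(k)},t)$. We have $|G_{n+1}-G_n|\le1/(n+1)$.

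Given the multiset of all $n+1$ values, the probability of $\{S\ge t\}$ is $G_{n+1}(t)$. The randomized probability integral transform therefore gives a variable $U$, uniform on $[0,1]$, with $U\le G_{n+1}(S)$. The difference is at most the largest atom of the conditional law of $S$.

Under the hypothesis of item 2, the score laws of two different points almost surely share no atom. Every atom of their average then has mass at most $1/(n+1)$. Thus
$$
G_n(S)\ge U-\frac1{n+1}\ \text{ always},\qquad G_n(S)\le U+\frac2{n+1}\ \text{ under item 2}. \tag{9}
$$

**Lower bound on coverage.** Exchangeability gives $\mathbb P(Y^{(n+1)}\notin\mathcal R)\le2/(n+1)\le\alpha$. If $\varepsilon\ge\alpha$, this proves item 1, and item 2 is trivial. If $\varepsilon<\alpha$, then (8) and (9) give
$$
\mathbb P\big(\widehat G(S)\le\alpha-\varepsilon\big)\le\mathbb E\,\theta\Big(U-\alpha+\varepsilon-\frac1{n+1}\Big)\le\alpha-\varepsilon+\frac1{n+1}+3\rho=\alpha-\frac2{n+1}.
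$$
A union bound proves item 1.

**Upper bound on coverage.** In the same way,
$$
\mathbb P\big(\widehat G(S)>\alpha-\varepsilon\big)\le\mathbb E\,\theta\Big(\alpha-\varepsilon-\frac2{n+1}-U\Big)\le1-\alpha+\varepsilon+\frac2{n+1}+3\rho\le1-\alpha+2\varepsilon.\qquad∎
$$

### B.2 Proof of Proposition 5.3

For item 1, let $c=\#\mathrm{Cal}^m$. Take $f_0=1/2$. Take $f_k=(\psi-1/2)/(c+1)$ for $k\in\mathrm{Cal}^m$, and $f_k=0$ otherwise. The expression in (4) equals $(\psi-1/2)^2/(c+1)$, which is at most $1/(4(c+1))$.

For item 2, we adapt the duality argument of Polyanskiy and Wu (2019) to observations with different masks. Features outside $\mathrm{obs}(m)$ are taken to be constant.

Fix $t$. Let $\Psi(f,z)$ be the expression in braces in (4), and let $v_t=\inf_f\max_z\Psi(f,z)$. Then $\rho_*^2=\sup_tv_t$. Indeed, $\sqrt{\Psi}$ is 1-Lipschitz in $\psi$, so near-minimizers can be chosen measurably in $t$ from a finite net of the vectors $\psi(\cdot,t)$.

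Suppose that $v=v_t>0$. The map $(f,P)\mapsto\mathbb E_P\Psi(f,Z)$ is convex in $f$ and linear in $P$, which ranges over a compact simplex. By the minimax theorem, some $P$ satisfies $\inf_f\mathbb E_P\Psi=v$. This finite-dimensional least-squares problem has a minimizer $f$.

Let $b=\psi-f_0-\sum_{k\ge1}f_k$, and let $\mathcal O_k$ be the information about $Z$ revealed by mask $k$. The first-order conditions are
$$
\mathbb E_Pb=0,\qquad f_k=\mathbb E_P[b\mid\mathcal O_k].
$$
They imply $\mathbb E_P[b\psi]=\mathbb E_Pb^2+\sum_k\mathbb E_Pf_k^2=v$.

Any minimizing sequence for $\max_z\Psi$ also minimizes $\mathbb E_P\Psi$. By Pythagoras' theorem, its residuals converge to $b$ in $L^2(P)$. Hence $b^2\le v$ on the support of $P$.

It follows that $Q=(1+b/\sqrt v)P$ is a probability, and $\mathbb E_Q\psi-\mathbb E_P\psi=\sqrt v$. The likelihood ratio of observation $k$ is $1+f_k/\sqrt v$. The likelihood ratio of the whole sample therefore has second moment
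$$
\prod_k\big(1+\mathbb E_Pf_k^2/v\big)\le e.
$$
Let $R$ be the larger of the quadratic risks of $\widetilde G(t)$ under $P$ and $Q$. By the Cauchy–Schwarz inequality,
$$
\sqrt v\le\mathbb E_Q|\widetilde G(t)-\mathbb E_Q\psi|+\mathbb E_Q|\widetilde G(t)-\mathbb E_P\psi|\le(1+\sqrt e)\sqrt R.
$$
Since $(1+\sqrt e)^2<8$, taking the supremum over $t$ concludes. ∎

## C Schemes for index scores

Put $\Gamma=V/h^2=\gamma\log n/(2\lambda)$. The vectors $a_j(x)=g_j(x_j)/h$ satisfy $\sum_j|a_j(x)|_1^2\le\Gamma$. With the notation $\sigma(a)=\sum_ja_j$,
$$
\psi(z,t)=\int\mathbf 1\{H(y,hv)\ge t\}\,\kappa\big(v-\sigma(a(x))\big)\,dv. \tag{10}
$$

The Fourier transform $\hat\kappa_0$ is proportional to the fourfold convolution of $\mathbf 1_{[-1/4,1/4]}$. It is thus twice continuously differentiable and supported in $[-1,1]$.

We use Bernstein's inequality for band-limited functions (Nikol'skii, 1975, Chapter 3). If $u\in L^1(\mathbb R^r)$ has Fourier transform supported in $[-1,1]^r$, then $\|\partial_iu\|_1\le\|u\|_1$ for each $i$. For such functions and any $b\in\mathbb R^r$,
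$$
\|\tau_bu-u\|_1\le|b|_1\|u\|_1. \tag{11}
$$

### C.1 A second moment that does not depend on the dimension

Let $D_j=w_j-1$, and $D_I=\prod_{j\in I}D_j$ for $I\subset J$.

**Lemma C.1.** *Under A3, for any real numbers $(c_I)_{I\subset J}$,*
$$
\mathbb E\sum_Ic_ID_I=c_\emptyset,\qquad\mathbb E\Big(\sum_Ic_ID_I\Big)^2\le\sum_I\lambda^{|I|}c_I^2.
$$

*Proof.* Let $q_j$ be the denominator of $w_j$. By A3 and the tower property, $q_j\ge1-p$. Given the earlier entries of the mask in $J$, the variable $D_j$ has mean $0$ and variance $(1-q_j)/q_j\le\lambda$.

Let $j$ be the last index in $J$. Write the sum as $T_0+D_jT_1$, where $T_0$ and $T_1$ are sums of the same form over the earlier indices. Its mean is $\mathbb ET_0$, and its second moment is at most $\mathbb ET_0^2+\lambda\mathbb ET_1^2$. Induction concludes. ∎

**Lemma C.2.** *There is $C_r\ge1$, depending only on $r$, with the following property. If $\sum_j|a_j|_1^2\le\Gamma$, then*
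$$
\mathbb E\,u_{a,M}=\tau_{\sigma(a)}\kappa,\qquad\int\big(\mathbb E\,u_{a,M}(v)^2\big)^{1/2}dv\le\Lambda:=C_r(1+\Gamma)^re^{\lambda\Gamma}.
$$
*In particular, $\mathbb E\|u_{a,M}\|_1^2\le\Lambda^2$.*

*Proof.* Each factor in (6) equals $\tau_{a_j}+D_j(\tau_{a_j}-\mathrm{Id})$. Hence
$$
u_{a,M}=\sum_ID_Ic_I,\qquad c_I=\prod_{j\notin I}\tau_{a_j}\prod_{j\in I}(\tau_{a_j}-\mathrm{Id})\,\kappa. \tag{12}
$$
Lemma C.1 gives the mean. For $|I|=\ell$, the fundamental theorem of calculus gives
$$
c_I(v)=(-1)^\ell\int_{[0,1]^I}\Big(\prod_{j\in I}a_j\cdot\nabla\Big)\kappa\Big(v-\sigma(a)+\sum_{j\in I}t_ja_j\Big)\,dt.
$$

Two integrations by parts in the Fourier inversion formula give
$$
|\kappa_0^{(l)}(v)|\le\frac{C(1+l)^2}{1+v^2}\qquad\text{for all }l\ge0,
$$
with an absolute constant $C$. Let $\Omega(v)=\prod_{i\le r}(1+v_i^2)^{-1}$. Expanding the directional derivatives, we obtain
$$
\Big|\Big(\prod_{j\in I}a_j\cdot\nabla\Big)\kappa(v)\Big|\le C^r(1+\ell)^{2r}\,\Omega(v)\prod_{j\in I}|a_j|_1.
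$$

The shift $b=\sum_{j\in I}t_ja_j$ satisfies $|b|_1^2\le\ell\Gamma$ by the Cauchy–Schwarz inequality. Since $1+v_i^2\le2(1+b_i^2)(1+(v_i+b_i)^2)$, we have
$$
\Omega(v+b)\le2^r(1+\ell)^r(1+\Gamma)^r\,\Omega(v).
$$
The sequence $(1+\ell)^{3r}2^{-\ell/2}$ is bounded. So, for a constant $C'_r$,
$$
|c_I(v)|\le C_r'(1+\Gamma)^r\,\Omega(v-\sigma(a))\prod_{j\in I}\big(\sqrt2\,|a_j|_1\big).
$$

Lemma C.1 now gives
$$
\mathbb E\,u_{a,M}(v)^2\le C_r'^2(1+\Gamma)^{2r}\,\Omega(v-\sigma(a))^2\prod_j\big(1+2\lambda|a_j|_1^2\big).
$$
The product is at most $e^{2\lambda\Gamma}$, and $\int\Omega=\pi^r$. This proves the integral bound. The last claim follows from Minkowski's integral inequality. ∎

### C.2 Proof of Theorem 5.5

We may assume $d\le n$, since $\rho_*\le1/2$. The scheme built below uses the law of the masks. It serves only to bound the infimum $\rho_*$, which does not depend on that law.

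**Rounding.** Let $\mathcal A$ be the set of $a\in(\mathbb R^r)^J$ whose coordinates are multiples of $1/(nrd)$ and which satisfy $\sum_j|a_j|_1^2\le\Gamma$. Then $\#\mathcal A\le(1+2nrd\sqrt\Gamma)^{rd}$.

Round each coordinate of $a(x)$ towards zero to obtain $\bar a(x)\in\mathcal A$. The vector $\bar a_j(x)$ depends only on $x_j$. By (11),
$$
\|\tau_{\sigma(a(x))}\kappa-\tau_{\sigma(\bar a(x))}\kappa\|_1\le1/n. \tag{13}
$$

**Truncation.** Put $L=\log(2n\,\#\mathcal A)\ge1$ and $B=\Lambda\sqrt{n/L}$. For $a\in\mathcal A$, define
$$
\tilde u_{a,k}=u_{a,M^{(k)}}\,\mathbf 1\{\|u_{a,M^{(k)}}\|_1\le B\}.
$$
This function depends only on the $a_j$ that point $k$ observes. By Lemma C.2,
$$
\|\mathbb E\tilde u_{a,k}-\tau_{\sigma(a)}\kappa\|_1\le\Lambda^2/B=\Lambda\sqrt{L/n}. \tag{14}
$$

**Concentration.** Let $T_a=\|n^{-1}\sum_k(\tilde u_{a,k}-\mathbb E\tilde u_{a,k})\|_1$. At each $v$, bound the expected absolute value by the standard deviation, and then integrate. Lemma C.2 gives $\mathbb ET_a\le\Lambda/\sqrt n$.

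We use the following consequence of the inequality of Bousquet (2002). Let $T$ be the norm of the average of $n$ i.i.d. centered vectors in a finite-dimensional normed space. Suppose that their norm is at most $b$, and that every linear form of norm one has variance at most $\nu$. Then, with probability at least $1-e^{-L}$,
$$
T\le2\,\mathbb ET+\sqrt{2\nu L/n}+\frac{4bL}{3n}.
$$
There are finitely many masks, so this applies to $T_a$ with $b=2B$ and $\nu=\Lambda^2$. Together with (14), it gives, with probability at least $1-e^{-L}$,
$$
\Big\|\frac1n\sum_k\tilde u_{a,k}-\tau_{\sigma(a)}\kappa\Big\|_1\le8\Lambda\sqrt{L/n}. \tag{15}
$$

The variables $\|\tilde u_{a,k}\|_1^2$ lie in $[0,B^2]$. Their mean is at most $\Lambda^2$, and their variance is at most $B^2\Lambda^2$. Bernstein's concentration inequality gives, with probability at least $1-e^{-L}$,
$$
\frac1n\sum_k\|\tilde u_{a,k}\|_1^2\le\Lambda^2+B\Lambda\sqrt{\frac{2L}n}+\frac{B^2L}{3n}\le3\Lambda^2. \tag{16}
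$$
By a union bound, (15) and (16) hold for all $a\in\mathcal A$ with probability at least $1-1/n$.

**The scheme.** Take $f_0=0$ and
$$
f_k(z,t)=\frac1n\int\mathbf 1\{H(y,hv)\ge t\}\,\tilde u_{\bar a(x),k}(v)\,dv.
$$
On the event above, (10), (13), (15) and (16) give, for all $(z,t)$,
$$
\Big|\psi(z,t)-\sum_kf_k(z,t)\Big|\le8\Lambda\sqrt{\frac Ln}+\frac1n,\qquad\sum_kf_k(z,t)^2\le\frac{3\Lambda^2}n.
$$
Outside that event, $\rho_*^2\le1/4$. Thus $\mathbb E\rho_*^2\le85\Lambda^2L/n$.

Finally, $\Lambda^2=C_r^2(1+\Gamma)^{2r}n^\gamma$, and $L\le Cd\log n$ with $C$ depending only on $(r,p,\gamma)$. This proves the first claim.

The calibration masks are independent of the test mask, and $\varepsilon\le3\rho_*+6/n$. Averaging Theorem 5.2 over the calibration masks proves the second claim. ∎

### C.3 Proof of Proposition 5.6

Translations and differences preserve the support condition on the Fourier transform. Iterating (11) in (12) therefore gives $\|c_I\|_1\le\prod_{j\in I}|a_j|_1$.

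Apply Lemma C.1 to the numbers $\int\mathbf 1\{H(y,hv)\ge t\}c_I(v)\,dv$. Over the draw of $M^{(k)}$, the variable $nf_k(z,t)$ has mean $\psi(z,t)$. Its second moment is at most
$$
\prod_j\big(1+\lambda|a_j|_1^2\big)\le e^{\lambda\Gamma}=n^{\gamma/2}.
$$

Let $\mathcal F$ be generated by all the $Z^{(k)}$, the seed and the test mask. The calibration masks are i.i.d. given $\mathcal F$, so
$$
\mathbb E\big[(\widehat G(t)-G_n(t))^2\mid\mathcal F\big]\le n^{\gamma/2-1}=\rho^2.
$$
This replaces (7). The rest of Appendix B.1 applies unchanged. ∎

## D Results on length

### D.1 Proof of Theorem 6.1

Condition on the masks. Let $G(t)=\mathbb E\psi(Z,t)$. The calibration points are independent, so a bias–variance decomposition and (4) give
$$
\mathbb E\big(\widehat G(t)-G(t)\big)^2\le\rho^2. \tag{17}
$$

Let $F(t)=\mathbb P(|N|\ge t)$, and let $\varphi$ be the standard Gaussian density. For $t\ge0$, the function $b\mapsto\mathbb P(|N+b|\ge t)$ is even. Its second derivative is bounded by $2\sup|\varphi'|\le1/2$. The shift $\mu^*-\mu-h\xi$ is independent of $N$ and has second moment $\mathcal E+12h^2$. Taylor's formula therefore gives
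$$
G(t)\le F(t)+\Delta,\qquad\Delta:=(\mathcal E+12h^2)/4\le\alpha/4. \tag{18}
$$

Let $W=\max_{k\le n}|Y^{(k)}|+|\mu(X^{(n+1)})+h\xi|$. We have $\mathbb P(\max_k|Y^{(k)}|>v)\le nKe^{-v}$ and $\mathbb E(\mu^*)^2\le\mathbb EY^2$. Hence $\|W\|_{L^2}\le C_K\log n$, with $C_K$ depending only on $K$.

If $\varepsilon>\alpha/4$, then $\widehat C_\alpha\subset\mathcal R$ gives
$$
\mathbb E|\widehat C_\alpha|\le2\|W\|_{L^2}\le8\varepsilon\|W\|_{L^2}/\alpha.
$$

Suppose now that $\varepsilon\le\alpha/4$. Define $t_1$ by $F(t_1)=\alpha-\varepsilon-\Delta\in[\alpha/2,\alpha]$. Then $t_1\le\zeta+C_\alpha(\varepsilon+\Delta)$. By (18), there is $c_\alpha>0$ such that, for all $v>0$,
$$
\alpha-\varepsilon-G(t_1+v)\ge F(t_1)-F(t_1+v)\ge c_\alpha\min(v,1).
$$
Every point of $\mathcal R$ is within $W$ of $\mu(X^{(n+1)})+h\xi$. Therefore
$$
|\widehat C_\alpha|\le2\int_0^\infty\mathbf 1\{\widehat G(t)>\alpha-\varepsilon,\ t\le W\}\,dt.
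$$
Split this integral at $t_1$ and $t_1+1$. Markov's inequality, applied to (17) and to $W^2$, gives
$$
\begin{aligned}
\mathbb E|\widehat C_\alpha|&\le2t_1+2\int_0^1\min\Big(1,\frac{\rho^2}{c_\alpha^2v^2}\Big)dv+2\int_0^\infty\min\Big(\frac{\rho^2}{c_\alpha^2},\frac{\|W\|_{L^2}^2}{t^2}\Big)dt\\
&\le2t_1+\frac{4\rho}{c_\alpha}\big(1+\|W\|_{L^2}\big).
\end{aligned}
$$

In both cases, $\mathbb E|\widehat C_\alpha|\le2\zeta+2C_\alpha\Delta+C\varepsilon\log n$. Theorem 5.5 with $r=1$ and $d\le n^{1-2\gamma}$ gives $\mathbb E\varepsilon\le Cn^{-\gamma/2}(\log n)^{3/2}$. Averaging over the calibration masks concludes. ∎

### D.2 Proof of Theorem 6.2

As in lower bounds for deconvolution (Carroll and Hall, 1988; Fan, 1991), we add a fast oscillation to a density. Here it moves mass out of the oracle interval, and the missing features smooth it away.

**The alternative law.** For $n$ large, we can choose $\omega\ge1$ such that
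$$
\sin(\omega\zeta)=-1,\qquad\frac{64\log n}p\le\omega^2\le\frac{128\log n}p\le d.
$$
Indeed, the solutions of the equation form an arithmetic progression, and the length of the allowed range for $\omega$ tends to infinity. Put $b=\min(\zeta,1)/4$ and
$$
\varphi_\omega(v)=\varphi(v)\Big(1+\frac b\omega\cos\omega v\Big),\qquad I_\omega=\int\varphi_\omega=1+\frac b\omega e^{-\omega^2/2}\ge1.
$$
Let $P$ be the original model. Let $Q$ be the same model with noise density $\varphi_\omega/I_\omega$. It satisfies A2.

Since $\cos(\omega\zeta)=0$, we have $|\cos\omega v|\le\omega\big||v|-\zeta\big|$. Also $|\log(1+t)|\le2|t|$ for $|t|\le1/4$. Hence
$$
\Big|\log\frac{\varphi_\omega(v)}{\varphi(v)}\Big|\le2b\big||v|-\zeta\big|\le\frac{|v^2-\zeta^2|}2=\Big|\log\frac{\varphi(v)}{\varphi(\zeta)}\Big|.
$$
It follows that
$$
\varphi_\omega\ge\varphi(\zeta)\ \text{ on }[-\zeta,\zeta],\qquad\varphi_\omega\le\varphi(\zeta)\ \text{ elsewhere}. \tag{19}
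$$

Integration by parts and the Riemann–Lebesgue lemma give
$$
\int_{-\zeta}^\zeta\varphi(v)\cos(\omega v)\,dv=-\frac{2\varphi(\zeta)}\omega+o(1/\omega).
$$
So, for $n$ large,
$$
\int_{-\zeta}^\zeta\varphi_\omega\le1-\alpha-\frac{b\,\varphi(\zeta)}{\omega^2}. \tag{20}
$$

**The two samples are close.** The mask and the observed features have the same law under $P$ and $Q$. Condition on them, and let $\ell$ be the number of missing features. Up to a known shift, the response is the noise plus
$$
U=d^{-1/2}\sum_{j:M_j=1}X_j.
$$
The $L^1$ distance between its two conditional densities is at most $e^{-\omega^2/2}+\|g\|_1$, where
$$
g(v)=\mathbb E\big[\varphi(v-U)\cos\omega(v-U)\big].
$$

For $|t|\le\frac32\sqrt d$, we have $|\mathbb Ee^{itU}|\le e^{-\ell t^2/(2d)}$. This is an equality for Gaussian features. For signs, it follows from $\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$. Fourier inversion, with the integral split at $|t|=\omega/2$, gives
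$$
\|g\|_\infty\le\frac1{2\pi}\int e^{-t^2/2}\,\big|\mathbb Ee^{i(t+\omega)U}\big|\,dt\le e^{-\omega^2/8}+e^{-\ell\omega^2/(8d)}\le2e^{-\ell\omega^2/(8d)}.
$$

Let $g_0$ be the density of $N+U$. It dominates $|g|$ and has second moment at most $2$. The Cauchy–Schwarz inequality with weight $1+v^2$ gives $\int\sqrt{g_0}\le\sqrt{3\pi}$. Thus
$$
\|g\|_1\le\|g\|_\infty^{1/2}\int\sqrt{g_0}\le5e^{-\ell\omega^2/(16d)}.
$$

Since $\ell$ is binomial with parameters $(d,p)$ and $\omega^2\le d$,
$$
\mathbb Ee^{-\ell\omega^2/(16d)}\le\exp\big(-pd(1-e^{-\omega^2/(16d)})\big)\le e^{-p\omega^2/32}\le n^{-2}.
$$
Also $e^{-\omega^2/2}\le n^{-2}$. The total variation distance is therefore at most $3/n^2$ for one observation, and at most $3/n$ for the whole sample.

**From coverage to length.** For a complete test point, define
$$
\beta(v)=\mathbb P_P\big(\mu^*(X^{(n+1)})+v\in\widehat C_\alpha\big)\in[0,1].
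$$
By Fubini's theorem, the expected length under $P$ is $\int\beta$, which we may assume finite. The analogous function under $Q$ is at most $\beta+3/n$. The test noise is independent of the input of the method, so validity under $Q$ gives
$$
\int\beta\varphi_\omega\ge\frac1{I_\omega}\int\beta\varphi_\omega\ge1-\alpha-\frac3n.
$$

By (19), the product $(\beta-\mathbf 1_{[-\zeta,\zeta]})(\varphi(\zeta)-\varphi_\omega)$ is nonnegative. Integrating it and using (20), we obtain
$$
\varphi(\zeta)\Big(\int\beta-2\zeta\Big)\ge\int\beta\varphi_\omega-\int_{-\zeta}^\zeta\varphi_\omega\ge\frac{b\,\varphi(\zeta)}{\omega^2}-\frac3n.
$$
For $n\ge n_0(\alpha,p)$, this gives
$$
\int\beta-2\zeta\ge\frac b{2\omega^2}\ge\frac{\min(\zeta,1)}{1024}\cdot\frac p{\log n}.\qquad∎
$$
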